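# From Capacity Analysis to Polynomial-Time Training for the Tempotron

Claude

*Autonomous unpublished manuscript*

## Abstract

The tempotron is a spiking neuron that classifies a set of spike trains by whether its membrane potential ever reaches a threshold. Rubin, Monasson and Sompolinsky predicted that it can store $\ln\ln K/(2\ln 2)$ random patterns per synapse, where $K$ is the pattern duration. They also predicted that its solutions break into small clusters far below this load, as in computationally hard problems. We prove that the predicted load can nevertheless be reached in polynomial time. For every $\varepsilon>0$ and all large $K$, our algorithm stores $(1-\varepsilon)\ln\ln K/(2\ln 2)$ patterns per synapse without error, in continuous time and with Poisson inputs. It (1) initializes a few synapses just below the threshold, so that the information in the labels is spread evenly over the scales of the weight vector; (2) trains the other synapses by a random walk whose steps come from semidefinite programs. For stationary inputs, a converse shows that the constant is optimal.

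## 1 Introduction

How many random associations a neuron can store is one of the oldest questions in learning theory. For the perceptron the answer is two per synapse (Cover, 1965), and linear programming finds the weights whenever they exist. The tempotron (Gütig and Sompolinsky, 2006) is the analogous model for sequence data. It filters $N$ spike trains, adds them with trainable weights, and fires if the sum reaches a threshold at any time. The firing time is not prescribed, so training is not a convex problem.

Rubin et al. (2010) argued from extreme value theory and the replica method that this freedom makes the capacity unbounded. For patterns that last $K$ time constants, their prediction is

$$\alpha_\star(K)=\frac{\ln\ln K}{2\ln 2}\tag{1}$$

patterns per synapse. Their analysis also describes a solution space made of many small disconnected clusters, which they compare to that of hard combinatorial problems. This leaves a basic question open: *can an efficient algorithm reach the load (1), or even any load that grows with $K$?*

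In this paper, we show that an efficient algorithm reaches (1), including its constant. The starting point is a budget that limits how much a random walk in weight space can learn at each scale. When all weights are small, the whole cost of a label falls on one scale. A few large weights, fixed before training, redistribute this cost so that almost none of the budget is wasted. Our contributions are the following:

- We give a polynomial-time algorithm that stores $(1-\varepsilon)\alpha_\star(K)N$ random Poisson patterns with no error. The neuron may start at rest or in its steady state.
- We design an initialization that equalizes the cost of learning across scales, and a training method that can spend the full budget on non-Gaussian inputs.
- We show that in the steady state no weights store $(1+\varepsilon)\alpha_\star(K)N$ patterns. To leading order, there is then no gap between existence and efficient computation.

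## 2 Related Works

**Capacity of the tempotron.** Gütig and Sompolinsky (2006) observed in simulations that their learning rule stores about three patterns per synapse. Rubin et al. (2010) derived (1) non-rigorously. Baldassi et al. (2013) studied a discretized model by replica and message-passing methods. In discrete time the tempotron is a multiple-instance classifier, whose worst-case VC dimension is $\Theta(N\log K)$ (Sabato and Tishby, 2012). We know of no earlier efficient algorithm that is proved to store random patterns at a load growing with $K$.

**Algorithms for random constraints.** Random walks with a designed covariance come from discrepancy theory (Bansal, 2010; Lovett and Meka, 2015). Subag (2021) optimized spin glasses using spectral estimates that hold uniformly in space, and Jekel et al. (2025) combined this with a prescribed diffusion. For Gaussian data, El Alaoui and Sellke (2022) and Montanari and Zhou (2024) realize controlled martingales by message passing, under a budget of the form (2) below. Huang, Sellke and Sun have studied related control problems as algorithmic thresholds. We prove a version of this principle for blocks of non-Gaussian rows. Our last stage adapts the multistage correction of Kim and Roche (1998).

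**Spreading information over scales.** Sparse superposition codes reach channel capacity efficiently through a graded power allocation (Joseph and Barron, 2014). Our initialization plays a similar role. Its cost is computed with the process of Föllmer (1985), whose entropy formula in terms of volatility appears in Eldan and Mikulincer (2020).

## 3 Preliminaries

We define the model in Section 3.1 and explain in Section 3.2 where the constant in (1) comes from.

### 3.1 Introduction to the tempotron

We measure time in units of $\sqrt{\tau_m\tau_s}$, where $\tau_m>\tau_s$ are the membrane and synaptic time constants, and take the duration $K$ to be an integer. With $\tau=\sqrt{\tau_m/\tau_s}$ fixed, the kernel is

$$u(t)=u_0\,(e^{-t/\tau}-e^{-\tau t})\,\mathbf 1\{t>0\},$$

normalized so that its maximum is $u(t^\star)=1$.

There are $P=\lfloor\alpha N\rfloor$ patterns with independent uniform labels $y_\mu\in\{\pm1\}$. In each pattern, each of the $N$ afferents fires as an independent Poisson process of rate $1/K$. We consider two initial conditions:

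- *at rest*: spikes occur on $[0,K]$;
- *steady state*: spikes occur on $(-\infty,K]$, so the potential is stationary, as in the calculation behind (1).

Let $x_i^\mu(t)=\sum_s u(t-s)$, summed over the spikes of afferent $i$ in pattern $\mu$. The potential is $U^\mu=\sum_i w_ix_i^\mu$. The output is $+1$ if $\max_{[0,K]}U^\mu\ge\theta$ and $-1$ otherwise. The weights *store* the patterns if all $P$ outputs equal the labels. All positive thresholds are equivalent under a rescaling of $w$.

Throughout, we set

$$\Lambda=\ln\ln K,\qquad \kappa=1/\ln K,\qquad p=2\lceil 2\ln K\rceil .$$

"With high probability" (w.h.p.) refers to $N\to\infty$ with $K$ fixed. Constants $c,C$ depend only on $\tau$ unless we say otherwise. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 3.2 Motivation: steering linear forms

This subsection is heuristic and is not used in the proofs.

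Suppose that $w$ is built by a random walk over an auxiliary time $t\in[0,1]$. With isotropic steps, each of $P$ random linear forms $\langle a_\mu,w\rangle$ is approximately a Brownian motion. By shaping the covariance of the steps we can give the forms volatilities $\sigma_\mu$, provided that

$$\sum_\mu(\sigma_\mu-1)^2\le N.\tag{2}$$

For example, we can freeze $N$ forms but no more.

Conditioning the endpoint on an event of probability $1/2$ costs $\ln 2$ nats. Apart from a term for the mean, Föllmer's martingale pays this cost as

$$\frac12\int_0^1\frac{\mathbb E(\sigma_t-1)^2}{1-t}\,dt .$$

By (2), each unit of $\ln\frac1{1-t}$ therefore buys $1/(2\alpha)$ nats per pattern. Whether a Gaussian exceeds a high level $d$ is decided when $1-t\asymp d^{-2}$. A pattern of length $K$ can use levels up to about $\sqrt{\ln K}$, so $\Lambda$ units are available. The equation $\Lambda/(2\alpha)=\ln2$ is exactly (1).

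Unused budget cannot be saved for later. To reach (1), the neuron must compare its potential with many levels $d$, spread over the whole logarithmic range.

## 4 Main results

We state the storage theorem and its converse in Section 4.1. Sections 4.2, 4.3 and 4.4 present the initialization, the training method and the final correction.

### 4.1 A polynomial-time storage theorem

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K_0$ such that the following holds for all $K\ge K_0$ and both initial conditions. If $\alpha\le(1-\varepsilon)\alpha_\star(K)$, then a randomized algorithm with running time polynomial in $N$ finds, w.h.p., weights that store all $\lfloor\alpha N\rfloor$ patterns with threshold $\theta=1$.*

The proof is in Appendix D. We count operations on real numbers. Semidefinite programs and one-dimensional maxima are only needed to inverse polynomial accuracy. The algorithm contains a finite table that depends on $K$ and $\varepsilon$, but not on $N$ or the data.

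**Theorem 2.** *For every $\varepsilon>0$ and all large $K$, in the steady state, if $\alpha\ge(1+\varepsilon)\alpha_\star(K)$ then w.h.p. no $(w,\theta)\in\mathbb R^{N+1}$ stores the patterns.*

The proof is in Appendix E. It allows arbitrary weights, which matters because our solutions have very uneven ones.

**Proof sketch for Theorem 1.** We give a few afferents, called *triggers*, weights $\theta-d$, where $\theta$ is much larger than the fluctuations produced by the other afferents. The neuron can then fire only near the peak of a trigger spike, and it does so if the rest of the potential exceeds the *depth* $d$ there. Each pattern becomes a collection of particles, one per trigger spike, each with its own level. We choose the depths and a control of the particles whose cost stays within (2) at all times. A random walk in weight space imitates this control. The few remaining errors are removed by Hebbian updates on reserved afferents.

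**Comparison to previous results.** The cluster picture of Rubin et al. (2010) concerns weights for which the potential is Gaussian. Our solutions lie outside that regime, so Theorem 1 does not contradict it. The closest rigorously studied model is the perceptron with a large negative margin $-d$. There, linear programming falls short of the capacity by a factor of order $\ln d$ (Montanari et al., 2024). With $d\asymp\sqrt{\ln K}$, such a loss would remove all of the growth in (1).

### 4.2 Cost equalization as an initialization scheme

We first solve an idealized problem. Let $y$ be a uniform label, let $(d_k)$ be a Poisson process of depths with finite intensity $\nu$, and let $W_k$ be Brownian motions, all independent. Given adapted controls $\sigma_k$, particle $k$ moves as

$$\xi_k(t)=-d_k+\int_0^t\sigma_k\,dW_k,\qquad t\in[0,1].$$

If $y=-1$, let $\mathrm{Err}$ be the number of particles with $\xi_k(1)>-2\kappa$. If $y=+1$, let $\mathrm{Err}$ be the indicator that no particle has $\xi_k(1)\ge2\kappa$.

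**Proposition 1.** *Fix $\varepsilon\in(0,1)$ and let $\gamma=(1-\varepsilon)\alpha_\star(K)$. For large $K$ there are an intensity $\nu$ and controls $0<\sigma_k\le\Lambda^2$ such that*

$$\sup_t\,\mathbb E\sum_k(\sigma_k(t)-1)^2<\frac1\gamma,\qquad \mathbb E\,\mathrm{Err}\le e^{-\Lambda^{1.1}}.$$

*The measure $\nu$ is a sum of $K^{o(1)}$ probability measures, called cells. Each cell is supported on an interval of length at most $e^{-\Lambda^2}$ inside $[1,\sqrt{\ln K}]$.*

The proof is in Appendix A. The initialization uses one trigger per cell and does not depend on the data.

### 4.3 The volatility budget as a training method

The next result turns any control that respects the budget into an algorithm. Pattern $\mu$ is represented by a matrix $A_\mu\in\mathbb R^{n\times N}$ and by side information $S_\mu$, a list of real numbers.

**Proposition 2.** *Fix $n$, and let $P/N$ converge to a limit in $(0,\gamma]$. Suppose that the entries of $A_1,\dots,A_P$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. Let the $S_\mu$ be i.i.d. copies of $S$, independent of these matrices.*

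*Let $W$ be a Brownian motion in $\mathbb R^n$ independent of $S$. Let $\sigma_t$ be a bounded positive semidefinite matrix process, progressively measurable with respect to $(S,W)$, and put $\Xi=\int_0^1\sigma_t\,dW_t$. Let $f(S,\cdot)\ge0$ be Lipschitz, uniformly in $S$. Assume that*

$$\sup_t\,\mathbb E\|\sigma_t-I\|_F^2<1/\gamma,\qquad \mathbb Ef(S,\Xi)^2<\beta .$$

*Then a randomized algorithm with polynomially many operations and evaluations of $f$ finds, w.h.p., a vector $w$ with*

$$|w|\le2,\qquad \sum_iw_i=0,\qquad \frac1P\sum_\mu f(S_\mu,A_\mu w)^2\le4\beta .\tag{3}$$

The proof is in Appendix B.

### 4.4 Hebbian updates as an exact correction

We measure the remaining errors by a *deficit*. Let $\omega(t)=\min(t,1)^2$ at rest and $\omega(t)=1$ in the steady state. For a potential $U$, a label $y$ and a margin $m\in(0,\theta)$, define $q_1,\dots,q_K$ as follows.

- If $y=-1$, then $q_j=\sup_{t\in(j-1,j]}(U(t)-\theta+m)_+/\omega(t)$.
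- If $y=+1$, choose $j\ge2$ such that $[j-1,j]$ contains a maximizer of $U$ on $[1,K]$. Set $q_j=(\theta+m-\max_{[1,K]}U)_+$, and set the other entries to zero.

The deficit is $\mathcal D_m(U,y)=\sum_jq_j^2$.

**Proposition 3.** *Fix $\varepsilon>0$, and let $K$ be large, $\alpha\le K$ and $\theta\ge1$. Suppose that at least $\varepsilon N/2$ afferents are unused, that the current potentials are independent of their spikes, and that*

$$\sum_\mu\mathcal D_{\kappa/2}(U^\mu,y_\mu)\le N/\ln^4K.$$

*Then $O(\ln\ln N)$ Hebbian updates on the unused afferents produce, w.h.p., weights that store every pattern.*

The proof is in Appendix C. Algorithm 1 collects the three stages.

> **Algorithm 1: training a tempotron**
>
> 1. Set $\theta=\ln^{20}K$. For each cell of $\nu$, give one afferent the weight $\theta-\hat d$, where $\hat d$ is a point of the cell. Reserve a small fraction of the afferents.
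> 2. Form the matrices $A_\mu$ from the binned spike counts of the remaining afferents.
> 3. For $j=1,\dots,J$: read a volatility matrix $\sigma_\mu$ for each pattern from the table, find a covariance $Q$ with $A_\mu QA_\mu^\top\approx\sigma_\mu^2$ by semidefinite programming, and add a sample of $\mathcal N(0,Q/J)$ to $w$.
> 4. Restart step 3 from $w=0$ until (3) holds, at most $N$ times.
> 5. Apply the Hebbian updates to the reserved afferents, and divide all weights by $\theta$.

## 5 Discussions

We have shown that the load predicted for the tempotron is attainable in polynomial time, and that it is optimal to leading order for stationary inputs. The construction relies on a number of strong synapses that does not grow with $N$.

The results have three limitations. They take $N\to\infty$ before $K\to\infty$, and the constants are far too large for practical use. The converse is proved only in the steady state, although the algorithm also works from rest. Finally, the algorithm is not a local learning rule. It would be interesting to know whether the rule of Gütig and Sompolinsky benefits from the same initialization, and whether efficient algorithms are limited to a bounded load when all weights must be small.

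## References

- C. Baldassi, A. Braunstein and R. Zecchina. Theory and learning protocols for the material tempotron model. arXiv:1309.0393, 2013.
- N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.
- S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.
- V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*, 1965.
- A. El Alaoui and M. Sellke. Algorithmic pure states for the negative spherical perceptron. *J. Stat. Phys.*, 2022.
- R. Eldan and D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. *Probab. Theory Related Fields*, 2020.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
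- A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.
- R. Gütig and H. Sompolinsky. The tempotron: a neuron that learns spike timing-based decisions. *Nat. Neurosci.*, 2006.
- B. Huang, M. Sellke and N. Sun. Algorithmic threshold for random perceptron models. Manuscript.
- D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington–Kirkpatrick model. *SODA*, 2025.
- A. Joseph and A. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inform. Theory*, 2014.
- J. H. Kim and J. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. Syst. Sci.*, 1998.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
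- A. Montanari, Y. Zhong and K. Zhou. Tractability from overparametrization: the example of the negative perceptron. *Probab. Theory Related Fields*, 2024.
- A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.
- R. Rubin, R. Monasson and H. Sompolinsky. Theory of spike timing-based neural classifiers. *Phys. Rev. Lett.* 105:218102, 2010.
- S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.
- J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
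- M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.
- Y. Yin, Z. Bai and P. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*, 1988.

## A Proof for Proposition 1

We start with an identity. It gives the exact cost of multiplying the crossing rate of a scale-invariant cloud of particles by $r$. Put $\psi(r)=r\ln r-r+1$, with $\psi(0)=1$.

**Lemma 1.** *For $r=0$ or $r\ge1$, let $h=1+(r-1)\Phi$ and $v=h'/h$. Then*

$$\int_{\mathbb R}\frac{\bar\Phi(z)}{\varphi(z)}\,h(z)\,v'(z)^2\,dz=\psi(r),\qquad |v'|\le C\ln(e+r).$$

*Proof.* The case $r=1$ is trivial. Let $R=\bar\Phi/\varphi$. Since $R'=zR-1$, every smooth $F$ satisfies

$$R\,(F''+zF')=(RF'+F)'.$$

We have $h''=-zh'$ and $v'=-v(z+v)$. For $F_1=\psi(h)$ and $F_2=hv^2$, this gives $F_2'=-(2z+v)F_2$ and

$$F_1''+zF_1'=F_2,\qquad F_2''+zF_2'=2hv'^2-2F_2 .$$

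The functions $RF_1'$, $RF_2'$ and $F_2$ vanish at $\pm\infty$, while $F_1$ goes from $0$ to $\psi(r)$. Integration gives $\int Rhv'^2=\int RF_2=\psi(r)$.

For $r=0$, $1+v'$ is the variance of a truncated standard normal, so $|v'|\le1$. For $r\ge1$, use $0\le v\le\min(1+|z|,\,r\varphi(z))$, taking the first bound when $z^2\le4\ln r$ and the second otherwise. ∎

We now prove the proposition. Here $o(1)$ refers to $K\to\infty$ and is uniform in the phase $b$ and the time $t$.

**The intensity.** Let $\eta=\varepsilon/10$ and $B=\lceil\Lambda^{0.8}\rceil$. Define

$$a_b=\frac{(b-1)^2}{\sqrt\Lambda},\qquad r_b=1+e^{a_b},\qquad \chi_b=e^{-a_b}\ln r_b,$$

$$m_b=\frac{2(1-\eta)}{\gamma\,r_b\chi_b},\qquad \lambda_b=\frac{(1+\eta)(a_{b+1}-a_b)}{r_bm_b}.$$

Then $\Lambda^{1.1}\le a_{B+1}\le2\Lambda^{1.1}$, and for $b\le B$ we have $\Lambda^{-3}\le m_b\le1$ and

$$1+e^{-a_b}\psi(r_b)=r_b\chi_b.\tag{4}$$

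Set $L_1=\Lambda^4$, $R_b=L_be^{\lambda_b}$ and $L_{b+1}=\Lambda^4R_b$. Let $\nu$ have density $m_b/\varphi(d)$ on $[L_b,R_b]$ for $b\le B$. Particles with depth in this interval have *type* $b$.

The density exceeds $e^{\Lambda^2}$. Before defining $L_{b+1}$, we increase $R_b$ by at most $e^{-\Lambda^2}$ to make the mass of the interval an integer. We then cut the interval into cells of unit mass.

A Riemann sum in the variable $\sqrt a$ gives

$$\sum_{b\le B}(a_{b+1}-a_b)\chi_b\longrightarrow\int_0^\infty e^{-a}\ln(1+e^a)\,da=2\ln2 .$$

Consequently,

$$\ln R_B\le4B\ln\Lambda+\frac{1+\eta}{1-\eta}\,\gamma\,(\ln2+o(1))\le\Big(1-\frac\varepsilon2\Big)\frac\Lambda2 .$$

Thus $R_B^2\le(\ln K)^{1-\varepsilon/2}$, and the total mass of $\nu$ is $K^{o(1)}$.

**The control.** Let $T_b=1-\Lambda^4/L_b^2$ and $\kappa_b=1/(\Lambda R_b)$. Then

$$\kappa_b=\Lambda\sqrt{1-T_{b+1}}\ge e^{-\Lambda/2}.$$

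A particle of type $b$ moves freely, with $\sigma_k=1$, outside phase $b$, which is the interval $[T_b,T_{b+1})$.

Fix a phase and write $T=T_{b+1}$. Take $r=0$ if $y=-1$. If $y=+1$, take $r=r_b$ when no earlier phase has succeeded, in the sense defined below, and $r=1$ otherwise. A position $x$ at time $t<T$ has scaled position

$$z=(x-y\kappa_b)/\sqrt{T-t}.$$

A type-$b$ particle is *regular* if $z\le-\Lambda$ at time $T_b$. Irregular particles are left free. For a regular particle, solve

$$dY=\frac{v(z_t)}{\sqrt{T-t}}\,dt+dW_k,\qquad Y_{T_b}=\xi_k(T_b),$$

where $z_t$ is the scaled position of $Y_t$, and set $\sigma_k=1+v'(z_t)$. The drift is Lipschitz away from $T$, so the solution is strong.

The process $Y$ is the Doob transform that reweights the event $\{Y_T>y\kappa_b\}$ by $r$. Its law up to time $t$ has density $h(z_t)/h(z_{T_b})$ relative to free motion. The conditional mean of $Y_T$ is $Y_t+\sqrt{T-t}\,v(z_t)$, and by Itô's formula its differential is $\sigma_k\,dW_k$. The conditional variance of $Y_T$ is $(T-t)\sigma_k$, so $\sigma_k>0$. Lemma 1 gives $\sigma_k\le\Lambda^2$. Regularity gives

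$$h(z_{T_b})=1+o(1),\qquad |\xi_k(T)-Y_T|\le|v(z_{T_b})|\le e^{-\Lambda^2/3}.\tag{5}$$

For $y=+1$, the phase *succeeds* if some regular particle has $Y_T>\kappa_b$. Given $y$, the value of $r$ depends only on earlier types, so it is independent of the type-$b$ particles.

**The free intensity.** Put $d'=d+y\kappa_b$, and let $\varphi_s$ be the $\mathcal N(0,s)$ density. Since $d'^2/T-d^2=O(1/\Lambda)$, the density of $\nu$ is $(1+o(1))m_b/\varphi_T(d')$. With $s=T-t$, the Brownian bridge identity reads

$$\frac{\varphi_t(x+d')}{\varphi_T(d')}=\frac{\varphi_{st/T}(x+d's/T)}{\varphi_s(x)} .$$

Integrate over $d'\ge L_b/2$ and substitute $x=z\sqrt s$. Use $t/T=1-o(1)$ and the inequality $\bar\Phi(az)\le a\bar\Phi(z)$, valid for $a\ge1$. Under free motion, the scaled positions of the type-$b$ particles therefore have intensity at most

$$(1+o(1))\,m_b\,\frac{\bar\Phi\big(z+\tfrac12L_b\sqrt{T-t}\big)}{\varphi(z)} .\tag{6}$$

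At $t=T_b$ the shift in (6) is at least $\Lambda^2/4$. Integrating over $z>-\Lambda$, the expected number of irregular particles is at most $e^{-\Lambda^3}$.

**The cost.** When $r=r_b$, the number of regular particles with $Y_T>\kappa_b$ is Poisson. By (5) and Mills' ratio, its mean is at least

$$(1-o(1))\,r_b\Big(\int_{L_b}^{R_b}\bar\Phi(d'/\sqrt T)\,d\nu-e^{-\Lambda^3}\Big)\ge(1-o(1))\,r_bm_b\lambda_b\ge a_{b+1}-a_b .$$

Hence a positive pattern enters phase $b$ without a success with probability at most $e^{-a_b}$.

By (5) and (6), the scaled positions $z_t$ of the controlled particles have intensity at most $(1+o(1))m_bh\bar\Phi/\varphi$. Lemma 1 and (4) now give, at every time in phase $b$,

$$\mathbb E\sum_k(\sigma_k-1)^2\le(1+o(1))\,\frac{m_b}2\big(1+e^{-a_b}\psi(r_b)\big)=\frac{1-\eta+o(1)}\gamma .$$

Outside the phases the cost is zero.

**The errors.** After phase $b$, a particle receives an independent increment $\zeta\sim\mathcal N(0,\kappa_b^2/\Lambda^2)$.

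Let $y=+1$. No phase succeeds with probability at most $e^{-\Lambda^{1.1}}$. A successful particle ends below $2\kappa$ only if $\zeta<-\kappa_b/2$, which has probability at most $e^{-\Lambda^2/8}$.

Let $y=-1$. A regular particle has $Y_T\le-\kappa_b$. It can end above $-2\kappa$ only if $\zeta>\kappa_b/2$ and $Y_T>-2\zeta$. By (5) and the Chernoff bound $\mathbb P(W_T>d-x)\le e^{-d^2/2+dx}$, the expected number of such particles is at most

$$CR_b\,\mathbb E\big[e^{2R_b\zeta};\ \zeta>\kappa_b/2\big]\le CR_b\,e^{-\Lambda^2/16}.$$

Summing over $b$, adding the irregular particles and averaging over $y$ gives $\mathbb E\,\mathrm{Err}\le e^{-\Lambda^{1.1}}$. ∎

## B Proof for Proposition 2

We use three known results. In the first two, $A$ has $N$ columns and $(a+o(1))N$ rows, with $a>0$.

- **(F1)** If the entries are i.i.d. and centered, with variance $s^2$ and finite fourth moment, then $\|A\|/\sqrt N\to s(1+\sqrt a)$ in probability (Yin et al., 1988).
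- **(F2)** Let $A$ be standard Gaussian. Let $D$ be deterministic and symmetric, with eigenvalues in a fixed finite set, where $\lambda$ has multiplicity $(\gamma_\lambda+o(1))N$. The spectral distribution of $A^\top DA/N$ converges in probability to a law $\pi$ (Silverstein and Bai, 1995). Its transform $m(z)=\int(x-z)^{-1}d\pi(x)$ satisfies

$$z=-\frac1{m}+\sum_\lambda\frac{\gamma_\lambda\lambda}{1+\lambda m},\qquad\operatorname{Im}z>0.\tag{7}$$

- **(F3)** A convex $L$-Lipschitz function of independent variables in $[-b,b]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2L^2)}$ (Talagrand, 1996).

The following lemma holds for all targets at once. This allows the same data to be reused at every step.

**Lemma 2.** *Let the $A_\mu$ be as in Proposition 2. For all $M\ge1$ and $\eta>0$ there is $\delta>0$ such that the following holds w.h.p. For every family of symmetric matrices with $\|\sigma_\mu\|\le M$ and $\sum_\mu\|\sigma_\mu-I\|_F^2\le N$, there is $Q$ with*

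$$0\preceq Q\preceq\frac{I}{\delta N},\qquad\operatorname{tr}Q=1,\qquad Q\mathbf 1=0,\qquad\sum_\mu\|A_\mu QA_\mu^\top-\sigma_\mu^2\|_F\le\eta N.\tag{8}$$

*Proof.* Constants here may depend on all parameters except $N$. Stack the $A_\mu$ into a matrix $A$. For a symmetric block diagonal $D$ with $\|D_\mu\|_F\le1$, put

$$H_D=\frac{A^\top DA}N,\qquad \ell(D)=\min_\sigma\frac1N\sum_\mu\operatorname{tr}(D_\mu\sigma_\mu^2),$$

where the minimum is over the families in the statement.

*Reduction.* By the minimax theorem, it suffices to find for each $D$ a matrix $Q$ that satisfies the first three conditions in (8) and $\operatorname{tr}(QH_D)\le\ell(D)+\eta$. Suppose that $H_D$ has at least $2\delta N$ eigenvalues below $\ell(D)+\eta$. Then we can take the normalized projector onto the intersection of their eigenspace with $\mathbf 1^\perp$.

Truncate and standardize the entries of $A$, and round the blocks $D_\mu$ to a fine finite net. By (F1), this changes $H_D$ in operator norm, and also $\ell(D)$, by an arbitrarily small amount, uniformly in $D$. So we may assume that the entries are bounded and that there are only $e^{O(N)}$ matrices $D$.

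Let $\mathcal K=\{\|A\|\le C\sqrt N\}$, which holds w.h.p. It remains to find $\delta$ such that, for large $N$ and each $D$, the event that $\mathcal K$ holds and the eigenvalue count fails has probability at most $e^{-N^{3/2}}$. If there is no such $\delta$, there is a sequence of counterexamples with $N\to\infty$ and $\delta\to0$. Pass to a subsequence along which the frequency of each element of the net converges. Then (F2) defines a compactly supported law $\pi$.

*Convergence in mean.* Fix $z$ with $\operatorname{Im}z>0$, and let $F(A)=N^{-1}\operatorname{tr}(H_D-z)^{-1}$. The first derivative of $H_D$ in an entry of $A_\mu$ has rank at most two and norm at most $2\|A_\mu\|_F/N$. The second has rank at most one and norm at most $2/N$. The third derivative of $F$ in that entry is therefore

$$O\big(N^{-4}\|A_\mu\|_F^3+N^{-3}\|A_\mu\|_F\big).$$

Replace the $O(N^2)$ entries by Gaussians one at a time, as in Chatterjee (2006). Each replacement changes $\mathbb EF$ by $O(N^{-5/2})$. Hence $\mathbb EF\to m(z)$.

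*Concentration.* We adapt the argument of Guionnet and Zeitouni (2000). On the convex set $\mathcal K$, the first and second derivatives of $F$ in a direction of unit Frobenius norm are $O(N^{-1})$ and $O(N^{-2})$. Adding and subtracting $C\|A\|_F^2/N^2$ writes $\operatorname{Re}F$ and $\operatorname{Im}F$ as differences of convex $O(N^{-1})$-Lipschitz functions on $\mathcal K$. These extend to convex functions on the whole space with the same Lipschitz constants.

By (F3), any fixed deviation of $F$ from $m(z)$ on $\mathcal K$ has probability at most $e^{-cN^2}$. Using finitely many values of $z$, the same bound holds for the spectral distribution leaving any fixed weak neighborhood of $\pi$.

*The left edge.* Let $E=\min\operatorname{supp}\pi$. For real $z<E$, the number $m=m(z)$ is positive, and it tends to zero as $z\to-\infty$. Equation (7) prevents $1+\lambda m$ from vanishing when $\gamma_\lambda>0$, so these quantities are positive.

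For a unit vector $e$ and $1+\lambda m>0$,

$$\min_x\Big(\lambda|x|^2+\frac{|x-e|^2}m\Big)=\frac\lambda{1+\lambda m}.$$

Apply this with $x=\sigma_\mu e$, where $e$ runs over an eigenbasis of $D_\mu$. Elements of the net with limiting frequency zero contribute $o(1)$, because $\|\sigma_\mu\|\le M$. We obtain

$$\ell(D)\ge\sum_\lambda\frac{\gamma_\lambda\lambda}{1+\lambda m}-\frac1m-o(1)=z-o(1).$$

Thus $\liminf\ell(D)\ge E$. The law $\pi$ gives positive mass to $(-\infty,E+\eta/2)$. So on $\mathcal K$ a fixed positive fraction of the eigenvalues lies below $\ell(D)+\eta$, except with probability $e^{-cN^2}$. This contradicts the choice of the sequence. ∎

We now prove the proposition.

**A finite table.** We simplify the control in three steps. Mix it with a small multiple of $I$ by a convex combination. On a fine time grid, replace it by its average over the preceding interval, using $I$ on the first. Then take conditional expectations with respect to fine finite partitions, into boxes, of $S$ and of past increments of $W$ on a finer grid.

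These operations preserve the budget by Jensen's inequality. By the Itô isometry, they change $\Xi$ arbitrarily little in $L^2$. We may therefore assume that

$$\Xi=J^{-1/2}\sum_{j=1}^J\sigma_j(S,\zeta_1,\dots,\zeta_{j-1})\,\zeta_j,\tag{9}$$

where the $\zeta_j$ are independent $\mathcal N(0,I_n)$ vectors and the $\sigma_j$ are step functions with $M^{-1}I\preceq\sigma_j\preceq MI$. Constants below may depend on this table and on $f$, but not on the accuracy $\eta$ in Lemma 2.

**One run.** At step $j$, set $\sigma_\mu=\sigma_j(S_\mu,\zeta^\mu_1,\dots,\zeta^\mu_{j-1})$. Abort if $\sum_\mu\|\sigma_\mu-I\|_F^2>N$. Otherwise solve (8), draw $w^{(j)}\sim\mathcal N(0,Q)$, and record $\zeta_j^\mu=\sigma_\mu^{-1}A_\mu w^{(j)}$.

The output is $w=J^{-1/2}\sum_jw^{(j)}$. Its coordinates sum to zero, and $A_\mu w$ is the expression (9) evaluated at the records of pattern $\mu$. For the analysis, continue an aborted run with $w^{(j)}=0$ and independent standard Gaussian records.

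**Analysis.** Condition on the data. We may assume Lemma 2, the bound $\|A\|\le C\sqrt N$, and the finitely many laws of large numbers for $(S_\mu)$ used below. The covariances between patterns satisfy

$$\sum_{\mu\ne\mu'}\|A_\mu QA_{\mu'}^\top\|_F^2\le\|A\|^4\|Q\|_F^2=O(N/\delta).$$

The total variation distance between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,I)$ is at most $C\|\Gamma-I\|_F$. Sum this bound over the $J$ steps. On average over pairs $\mu\ne\mu'$, the joint law of the two records is then within $C\eta+o(1)$ of independent standard Gaussians.

The average $P^{-1}\sum_\mu\|\sigma_\mu-I\|_F^2$ therefore has variance at most $C\eta+o(1)$. Its mean is within $C\eta+o(1)$ of a number strictly below $1/\gamma$. By Chebyshev's inequality, the run aborts with probability at most $C\eta+o(1)$.

To handle the unbounded loss, note that $f^2\le C\big(f(S,0)^2+\sum_j|\zeta_j|^2\big)$. For $\zeta\sim\mathcal N(0,\Gamma)$,

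$$\mathbb E(|\zeta|^2-R)_+\le o_{R\to\infty}(1)+C\|\Gamma-I\|_F ,$$

as one sees by separating the cases $\|\Gamma-I\|_F\le1$ and $\|\Gamma-I\|_F>1$. Truncate $f^2$ at a large level $R$, apply the total variation bound, and then take $\eta$ small. The expected average loss is then at most $\beta$.

Also $\mathbb E|w|^2\le1$. By Markov's inequality, a run finishes and satisfies (3) with probability at least $1/4$. Among $N$ independent runs, one succeeds w.h.p. ∎

## C Proof for Proposition 3

We first record some facts about the normalized trace $X=\sqrt K\,(x-\mathbb Ex)/\|u\|_{L^2}$. Its covariance is

$$\Sigma(s,t)=\|u\|_{L^2}^{-2}\int u(s-a)u(t-a)\,da,$$

integrated over the possible spike times. The kernel decays exponentially and satisfies $u(s)\ge cs$ on $[0,2]$. Hence

$$0\le\Sigma(s,t)\le Ce^{-c|s-t|},\qquad\Sigma(t,j)\ge c_0\,\omega(t)\quad\text{for }t\in[j-1,j].\tag{10}$$

Also $\mathbb EX'(t)^2\le C$. For fixed $K$, every moment of $X(t)$ and $X'(t)$ is bounded in $t$.

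Write $\|f\|_{(l)}^l=\int_0^K(|f|^l+|f'|^l)$.

**Lemma 3.** *Let $l\ge8$ and $0<a<m$. Let $f$ be absolutely continuous, with $f(0)=0$ if the neuron starts at rest. Then*

$$\mathcal D_{m-a}(U+f,y)\le2\mathcal D_m(U,y)+2Ka^2\big(2\|f\|_{(l)}/a\big)^l .$$

*Proof.* Hölder's inequality gives $|f(t)|\le2\omega(t)^{1/4}\|f\|_{(l)}$. Since $(|f|-a)_+\le a(|f|/a)^{l/2}$, we get

$$\frac{(|f(t)|-a)_+}{\omega(t)}\le a\big(2\|f\|_{(l)}/a\big)^{l/2}.$$

For $y=-1$, each $q_j$ increases by at most this amount. For $y=+1$, the same is true of the single nonzero entry. Square and sum. ∎

We now prove the proposition.

**The update.** Round $k=0,1,\dots$ uses $N_k=\lfloor2^{-k-3}\varepsilon N\rfloor$ fresh pairs of afferents and the margin $m_k=(1+2^{-k})\kappa/4$. Put $a_k=m_k-m_{k+1}$. Let $q_{\mu j}$ be the current deficit entries at margin $m_k$, and write $D_{k,\mu}=\sum_jq_{\mu j}^2$ and $D_k=\sum_\mu D_{k,\mu}$.

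For pair $i$, let $\tilde X_i^\mu$ be the difference of its two normalized traces divided by $\sqrt2$. This is a linear combination of raw traces, and its covariance is $\Sigma$. We add to the potentials

$$V^\mu=\frac1{c_0N_k}\sum_iZ_i\tilde X_i^\mu,\qquad Z_i=\sum_{\mu,j}y_\mu q_{\mu j}\tilde X_i^\mu(j).$$

All expectations below are conditional on the earlier rounds. By (10), $y_\mu\mathbb EV^\mu(t)\ge q_{\mu j}\omega(t)$ on $[j-1,j]$. So $U^\mu+\mathbb EV^\mu$ has zero deficit at margin $m_k$. With $\rho^\mu=V^\mu-\mathbb EV^\mu$, Lemma 3 gives

$$D_{k+1}\le2Ka_k^2\,(2/a_k)^p\sum_\mu\|\rho^\mu\|_{(p)}^p .\tag{11}$$

**The noise.** By (10) and independence across patterns, $\rho^\mu(t)$ and its derivative have variance at most $(CD_k+C_KD_{k,\mu})/N_k$. The Marcinkiewicz–Zygmund inequality gives $\|Z_i\|_{L^l}\le C_{K,l}\sqrt{D_k}$.

The noise is a sum of $N_k$ independent terms. Its joint cumulants of order $l$, including those that involve derivatives, are therefore

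$$O_{K,l}\big((D_k/N_k)^{l/2}N_k^{1-l/2}\big).$$

We use the moment–cumulant formula and $\sum_\mu D_{k,\mu}^{p/2}\le D_k^{p/2}$. For large $N$ and $N_k\ge\sqrt N$, they give

$$\mathbb E\sum_\mu\|\rho^\mu\|_{(p)}^p\le KP\,(CpD_k/N_k)^{p/2}.\tag{12}$$

For $\mu\ne\mu'$, the covariances between $\rho^\mu$ and $\rho^{\mu'}$, or their derivatives, are $O_K(\sqrt{D_{k,\mu}D_{k,\mu'}}/N_k)$. For fixed $k$ and $D_k=O(N)$, their average over pairs tends to zero, as do all higher cumulants. The same formula then gives

$$\operatorname{Var}\Big(\frac1P\sum_\mu\|\rho^\mu\|_{(p)}^p\Big)\to0 .\tag{13}$$

**The recursion.** Let $\eta_k=C_1pD_k/(a_k^2N_k)$ for a large constant $C_1$. Since $K^4\le e^p$, (11) and (12) bound $\eta_{k+1}$ by a variable with mean at most $C_1p\,2^k\eta_k^{p/2}$.

By hypothesis, $\eta_0=O(1/(\varepsilon\ln K))\le1/4$. Suppose that $\eta_k\le4^{-2^k}$. For large $K$, the mean above is at most $2^{-k-1}4^{-2^{k+1}}$. So the bound $\eta_{k+1}\le4^{-2^{k+1}}$ fails with probability at most $2^{-k-1}$ by Markov's inequality. For each fixed $k$, it fails with probability $o(1)$ by (13). By dominated convergence, the total failure probability is $o(1)$.

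Stop at the first $k$ with $2^k\ge\log_2N$. Then $\eta_k\le N^{-2}$, so every $q_{\mu j}$ is below $\kappa/8$. The margin still exceeds $\kappa/4$, and thus every pattern is classified correctly. ∎

## D Proof for Theorem 1

After renaming $\varepsilon$, assume $0<\alpha\le(1-2\varepsilon)\alpha_\star$. Let $\gamma=(1-\varepsilon)\alpha_\star$, $\theta=\ln^{20}K$ and $\ell=\ln^2K$.

We use $N_1=\lceil(1-\varepsilon)N\rceil$ *main* afferents, so that $\lim P/N_1\le\gamma$. We use one trigger for each cell in Proposition 1. At least $\varepsilon N/2$ afferents remain in reserve.

**Step 1: triggers.** A trigger has weight $\theta-\hat d$, where $\hat d$ lies in its cell. Mark each of its spikes in $[0,K]$ with an independent depth drawn from that cell. A trigger fires a Poisson number of such spikes with mean one. So the marks $d_k$ in a pattern form a Poisson process of intensity $\nu$, and $|d_k-\hat d_k|\le e^{-\Lambda^2}$.

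Let $s_k$ be the spike times, $t_k=s_k+t^\star$ the peak times, and $Z$ the potential produced by the triggers. The side information $S$ consists of the label, the trigger spikes and their marks. Call a pattern *crowded* if any of the following holds:

- a trigger spike lies in $[0,\ell]\cup[K-\ell,K]$;
- two trigger spikes in $[0,K]$ are within distance $\ell$;
- trigger spikes before time $0$ contribute more than $K^{-1/2}$ to $Z$ somewhere on $[0,K]$.

There are $K^{o(1)}$ triggers. By Markov's inequality, a pattern is crowded with probability at most $K^{-1/3}$.

**Step 2: binning.** Cut $[0,K]$, or $[-1/\Delta,K]$ in the steady state, into $n$ bins of dyadic width $\Delta$. Let $A_\mu\in\mathbb R^{n\times N_1}$ contain the standardized spike counts of the main afferents. Its entries are i.i.d.

If $a$ is the column belonging to a trace $X$, then $\mathbb E[X(t)\mid a]=\langle g(t),a\rangle$, where

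$$g_b(t)=\frac1{\sqrt\Delta\,\|u\|_{L^2}}\int_{\text{bin }b}u(t-s)\,ds .$$

We have $|g(t)|\le1$, $|g'(t)|\le C$ and $|g(t)|\le C_\Delta\,\omega(t)$. By martingale convergence, the remainder $R=X-\langle g,a\rangle$ satisfies $\mathbb E\|R\|_{(8)}^8\to0$ as $\Delta\to0$.

For $t\ge\ell$, let $e(t)$ be the normalized restriction of $g(t)$ to the bins that meet $[t-\ell/2,t]$. Fix $\Delta$ so small that $|g(t)-e(t)|\le1/K$ for $t\in[\ell,K]$ and $\mathbb E\|R\|_{(8)}^8\le K^{-2}$.

**Step 3: the control.** For a crowded pattern take $\sigma=I$. Otherwise the vectors $e_k=e(t_k)$ have disjoint supports. Drive the particles of Proposition 1 by $W_k=\langle e_k,W\rangle$ and set

$$\sigma=I+\sum_k(\sigma_k-1)e_ke_k^\top .$$

This control meets the budget in Proposition 2, and $\xi_k(1)=-d_k+\langle e_k,\Xi\rangle$. Define

$$f(S,x)=\mathcal D_\kappa\big(Z+\langle g,x\rangle,\,y\big)^{1/2}.$$

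It is uniformly Lipschitz in $x$, because $|g|\le C_\Delta\omega$.

**Step 4: the expected deficit.** Let $G(t)=\langle g(t),\Xi\rangle$. Since $\|\sigma\|\le\Lambda^2$, given $S$ every $\langle x,\Xi\rangle$ is sub-Gaussian with variance proxy $\Lambda^4|x|^2$. Hence

$$\mathbb E\|G\|_{(p)}^p\le2K(C\sqrt p\,\Lambda^2)^p\le(\ln K)^p .$$

Let $\mathcal E$ be the event that the pattern is not crowded, that $\|G\|_{(p)}\le\ln^2K$, and that $|\langle g(t_k)-e_k,\Xi\rangle|\le K^{-1/2}$ for all $k$. Then $\mathbb P(\mathcal E^c)\le2K^{-1/3}$.

On $\mathcal E$ we use three estimates:

$$Z(t)\le\max_k\,(\theta-\hat d_k)u(t-s_k)+2K^{-1/2},\qquad u(t^\star+s)\le1-c\min(s^2,1),$$

$$|G(t)-G(t_k)|\le|t-t_k|^{1/2}\ln^2K\quad\text{for }|t-t_k|\le1 .$$

At distance more than $1$ from all peaks, they give $Z+G\le\theta-1$. Moreover,

$$\sup_{s\ge0}\big(s^{1/2}\ln^2K-c\theta s^2\big)=O(\ln^{-4}K),$$

so near a peak they give

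$$\max_{|t-t_k|\le1}(Z+G)(t)=\theta+\xi_k(1)+O(\ln^{-4}K).$$

The error term is below $\kappa$. It follows that $f(S,\Xi)^2\le C\theta^2\,\mathrm{Err}$ on $\mathcal E$.

For the complement, let $H=\sum e^{\min(s,0)/\tau}$, summed over all trigger spikes $s$. Each fixed moment of $H$ is $K^{o(1)}$, and $\sum_j\sup_{[j-1,j]}Z\le C\theta H$. At rest we also have $Z(t)\le C\theta Ht$, and hence

$$(Z(t)-\theta/2)_+\le Z(t)^2/(2\theta)\le C\theta H^2t^2.$$

In both cases, $\mathcal D_{\theta/2}(Z,y)\le C\theta^2(1+H)^4$. Lemma 3 with $a=\theta/4$ gives

$$f(S,\Xi)^2\le C\theta^2(1+H)^4+K\theta^2\big(8\|G\|_{(p)}/\theta\big)^p .$$

The last term has mean at most $1/K$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $K^{-1/6+o(1)}$. Since $\theta^2=e^{40\Lambda}$, we conclude that for large $K$,

$$\mathbb Ef(S,\Xi)^2\le Ce^{40\Lambda-\Lambda^{1.1}}+K^{-1/6+o(1)}<\ln^{-10}K .$$

Proposition 2 now returns $w$ satisfying (3) with $\beta=\ln^{-10}K$. Give the main afferents the weights $\sqrt K\,w_i/\|u\|_{L^2}$. The means cancel because $\sum_iw_i=0$, so the true potentials are

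$$U^\mu=Z^\mu+\langle g,A_\mu w\rangle+\rho^\mu,\qquad\rho^\mu=\sum_iw_iR_i^\mu .$$

**Step 5: exact spike times.** Let $\mathcal F$ be generated by the bin counts, the side information and the random choices of the algorithm. The vector $w$ is $\mathcal F$-measurable. Given $\mathcal F$, the remainders $R_i^\mu$ are independent and centered. The Marcinkiewicz–Zygmund and Jensen inequalities give, for $l\in\{8,16\}$,

$$\frac1P\sum_\mu\mathbb E\big[\|\rho^\mu\|_{(l)}^l\mid\mathcal F\big]\le C|w|^l\max_i\frac1P\sum_\mu\mathbb E\big[\|R_i^\mu\|_{(l)}^l\mid\mathcal F\big].$$

For each $i$, the last sum has i.i.d. terms with all moments finite. By a fourth moment bound and a union bound, the maximum converges in probability to $\mathbb E\|R\|_{(l)}^l$.

Apply Chebyshev's inequality given $\mathcal F$, with $l=8$ for the mean and $l=16$ for the variance. W.h.p., $P^{-1}\sum_\mu\|\rho^\mu\|_{(8)}^8\le CK^{-2}$. Lemma 3 with $a=\kappa/2$ then yields

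$$\sum_\mu\mathcal D_{\kappa/2}(U^\mu,y_\mu)\le P\big(8\ln^{-10}K+CK^{-1}\ln^6K\big)\le N/\ln^4K .$$

The reserved afferents have not been examined. Proposition 3 therefore gives weights that store every pattern w.h.p. Dividing them by $\theta$ completes the proof. ∎

## E Proof for Theorem 2

Let $G$ be the centered stationary Gaussian process with covariance $\Sigma$, and put $\lambda=\mathbb E\max_{[0,K]}|G|$. Then

$$\tfrac12\le\lambda\le2\big(\mathbb E\|G\|_{(p)}^p\big)^{1/p}\le C\sqrt{\ln K}.$$

For one pattern, write $X_w=\sum_iw_iX_i$ and $M(w)=\max_{[0,K]}X_w$. For unit $w$ we have $\mathbb E\|X_w\|_{(2)}^2\le CK$. So these processes are tight in $C[0,K]$, and their maxima are uniformly integrable.

The first part of the next lemma is a variant of the bounds of Nazarov (2003) and Chernozhukov et al. (2015).

**Lemma 4.** *(a) For every continuous function $z$, the variable $\max(G+z)$ has a density bounded by $\lambda$.*

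*(b) As $s\to0$, $\mathbb P(|M(w)-\theta|\le s)\to0$ uniformly over $N$, unit vectors $w$ and $\theta\in\mathbb R$.*

*Proof.* (a) It suffices to treat a finite grid. The density at $\theta$ is $\sum_j\varphi(\theta-z_j)\pi_j(\theta)$, where $\pi_j(\theta)$ is the probability that $j$ is the maximizer given $G_j+z_j=\theta$. Correlations are at most one, so $\pi_j$ is nondecreasing. Since $\varphi(a)\le\int_a^\infty x_+\varphi(x)\,dx$, the density is at most

$$\sum_j\mathbb E\big[(G_j)_+;\ j\text{ is the maximizer}\big]\le\lambda .$$

(b) By tightness, it suffices to show that the maximum of every weak limit of processes $X_w$ has no atoms. If $\|w\|_\infty\to0$, the limit is $G$ and (a) applies. Otherwise it has the form $aX+Z$, with $a\ne0$ and $Z$ independent of $X$. Condition on $Z$ and on all spikes of $X$ except the last one before $-t^\star$. That spike is uniform on an interval, and the maximum is strictly monotone in its position. ∎

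We now prove the theorem. Fix a large constant $L$.

The mean of a raw trace is constant, so it can be absorbed into $\theta$. Call a pattern *tame* if $\max_t\sum_iX_i(t)^2\le2N$. By the law of large numbers in $C[0,K]$, w.h.p. all but $o(P)$ patterns are tame, and both labels occur among them. A solution may therefore be taken to have $|w|=1$ and $|\theta|\le N$.

**A randomized test.** Let $g,g'$ be independent $\mathcal N(0,I/N)$ vectors. For $r>0$ define

$$M_r^-(v)=2M(v)-\mathbb E_{g'}M(v+\sqrt3\,rg').$$

A triple $(v,\vartheta,r)$ *accepts* a positive pattern if $M(v)\ge\vartheta-2Lr$. It accepts a negative pattern if $M^-_r(v)\le\vartheta+2Lr$.

Take $v=w+rg$ and $|\vartheta-\theta|\le r$. The function $m(r)=\mathbb E_gM(w+rg)$ is convex and even, and $\mathbb E_gM_r^-(v)=2m(r)-m(2r)$. With $D=m(2r)-m(0)$, this gives

$$M(w)-D\le\mathbb E_gM_r^-(v)\le M(w)\le\mathbb E_gM(v)\le M(w)+D .$$

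On a tame pattern, both statistics have variance at most $18r^2$ by the Gaussian Poincaré inequality. So a tame pattern that $(w,\theta)$ classifies correctly is accepted with probability at least $1-C/L^2$. A fresh pattern with a random label is accepted with probability at most

$$\frac12+\frac C{L^2}+\mathbb P\big(|M(w)-\theta|\le D+4Lr\big)+o(1).\tag{14}$$

**The choice of scale.** Let $\mathcal I=\{i:|w_i|>N^{-1/4}\}$, so that $|\mathcal I|\le\sqrt N$. Let $\beta$ be the norm of $w$ outside $\mathcal I$. For a small constant $\beta_0=\beta_0(K,L)$, let $r$ be the largest power of two not exceeding $\max(\beta,\beta_0)/(\lambda L^3)$. There are finitely many possible values of $r$.

We claim that the last probability in (14) is at most $C/L^2+o(1)$, uniformly in $(w,\theta)$. Along any sequence, pass to a subsequence on which $r$ is constant, $\beta\to\bar\beta$, and

$$(X_w,X_g)\Rightarrow(Z+\bar\beta G,\ G'),$$

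where $Z,G,G'$ are independent and $G'$ is a copy of $G$. This uses Lindeberg's theorem outside $\mathcal I$, and the convergence of the conditional covariance of $X_g$ to $\Sigma$.

If $\bar\beta\ge\beta_0$, then

$$\lim\mathbb ED\le\Big(\sqrt{\bar\beta^2+4r^2}-\bar\beta\Big)\lambda\le2r/L^3 .$$

Markov's inequality and Lemma 4(a) bound the limiting probability by $2/L^3+10Lr\lambda/\bar\beta\le C/L^2$.

If $\bar\beta<\beta_0$, then $r\le\beta_0$ and $\mathbb ED\le2r\lambda+o(1)$. So $D+4Lr\le C_{K,L}\beta_0$ except with probability $L^{-2}$, and Lemma 4(b) applies once $\beta_0$ is small. This proves the claim.

**Counting information.** Define a prior on triples as follows. Choose $r$, then $\vartheta\in r\mathbb Z\cap[-N-1,N+1]$, and then a set $\mathcal I$ of size at most $\sqrt N$, each uniformly. Give $v$ independent centered Gaussian coordinates, with variance $1$ on $\mathcal I$ and $r^2(1+4\lambda^2L^6)/N$ elsewhere.

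Since $\beta\le2\lambda L^3r$, the law of $(w+rg,\vartheta,r)$ has divergence from this prior at most

$$\mathrm{KL}\le\frac N2\ln(1+4\lambda^2L^6)+o(N)\le N\Big(\frac\Lambda2+C_L\Big).$$

The PAC-Bayes theorem (Maurer, 2004) states that for $P\ge8$, with probability at least $1-1/P$, every distribution on triples satisfies

$$\operatorname{kl}(\hat a\,\|\,a)\le\frac{\mathrm{KL}+\ln(2P^{3/2})}P .$$

Here $\hat a$ and $a$ are its empirical and true acceptance rates, and $\operatorname{kl}$ is the binary divergence.

A solution would give $\hat a\ge1-C/L^2-o(1)$ and $a\le\frac12+C/L^2+o(1)$. Therefore

$$\ln2-o_{L\to\infty}(1)\le\frac{\Lambda/2+C_L}\alpha+o(1).$$

For $\alpha\ge(1+\varepsilon)\alpha_\star$, this is false once $L$, and then $K$, are large enough. ∎
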